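\documentclass[11pt]{article}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\bar x}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{The non-monotone boosted DC algorithm tests both sides of a kink:\\ limit points and exact rate}
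\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-monotone boosted DC algorithm (nmBDCA) always steps beyond the point computed by the DC algorithm (DCA), even uphill. We ask what this step achieves. When each DC component is a smooth function plus a polyhedral one, we show that it acts as a damped reflection across the active kinks. As a result, from almost every initial point the cluster points are \emph{two-sided critical}: the subdifferential of the first component contains two opposite vertices of the subdifferential of the second. For piecewise affine objectives and relative tolerances this needs no non-degeneracy assumption. In general it holds after almost every linear perturbation, and a converse shows that it cannot be improved. Under a kink qualification it gives convergence to local minimizers. In particular, nmBDCA globally minimizes Nesterov's piecewise affine Chebyshev--Rosenbrock function in every dimension. We also determine the exact linear rate at a non-degenerate kink along which DCA converges linearly. The step size stays bounded away from zero, and nmBDCA is strictly faster than DCA but never twice as fast.
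\end{abstract}

\noindent\textbf{AMS subject classification:} 90C26, 65K05, 49J52.

\section{Introduction}

This paper concerns the DC problem
\begin{equation}\label{eq:P}
\min\ \phi(x):=g(x)-h(x),\qquad x\in\R^n,
\end{equation}
in which both convex components $g,h\colon\R^n\to\R$ may have kinks. DCA \cite{TaoLe} picks $w^k\in\partial h(x^k)$ and moves to a point $y^k$ with $w^k\in\partial g(y^k)$. Its cluster points are \emph{critical}, that is, $\partial g(x)\cap\partial h(x)\ne\emptyset$. Local minimizers satisfy the stronger condition $\partial h(x)\subseteq\partial g(x)$, called \emph{inf-stationarity} or d-stationarity. The gap matters most where $g$ and $h$ share a kink. The subproblem can then send an open set onto that kink, and the outcome depends on which subgradient of $h$ is chosen there.

The boosted DC algorithm \cite{AFV,AV} continues from $y^k$ along $d^k=y^k-x^k$, which is a descent direction if $g$ is differentiable. For non-differentiable $g$, Ferreira, Santos and Souza \cite{FSS} added a positive tolerance to the line search, so that some positive step is always accepted. They proved that the cluster points of this method, nmBDCA, are critical. Their lower bound on the step size and their theorem on convergence of the whole sequence require a differentiable $g$. Criticality was extended to an inexact version in \cite{FMSS}, where stronger stationarity and convergence rates are left for future work. The worst-case rates in \cite{AKT} concern smooth components. The uphill step itself has been treated as a cost: it is an error term in the analysis of \cite{FSS}, and the method of \cite{LQZ}, for smooth $h$, is designed to avoid it. Yet on \cite[Problem 6.4]{FSS}, nmBDCA finds the minimizer in $100\%$ of the runs and DCA in $49\%$.

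Our aim is to find out what the uphill step contributes. Suppose that $g$ and $h$ are smooth plus polyhedral, and that $y^k$ lies on a kink. Then $x^{k+1}=y^k+\lambda_kd^k$ lies on the side of the kink opposite to $x^k$, so two consecutive subproblems test two opposite pieces of $h$. We develop this observation into three results, each valid for almost every initial point.
\begin{enumerate}
\item \emph{Limit points.} The method finds two-sided critical points (Definition~\ref{def:two}). For piecewise affine objectives no genericity of the data is needed (Theorem~\ref{th:pa}). In general a non-degeneracy condition suffices, and it holds after almost every linear perturbation (Theorem~\ref{th:cluster}, Proposition~\ref{pr:generic}). Under a second-order condition, two-sided criticality characterizes the non-degenerate points that attract a set of positive measure (Theorem~\ref{th:converse}).
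\item \emph{Local minimizers.} Two-sided criticality implies inf-stationarity in several problem classes (Proposition~\ref{pr:inf}). They include the test problem above and Nesterov's function with $2^{n-1}$ Clarke stationary points \cite{GO}.
\item \emph{Rate.} At a non-degenerate kink where DCA has rate $\mu\in(0,1)$, and with relative tolerances, the step size settles at some $\lambda_\infty>0$. The rate is $r=\mu-\lambda_\infty(1-\mu)$, and the line search enforces $\lambda_\infty\le r^2$. Hence $\mu^2<r<\mu$ (Theorem~\ref{th:rate}).
\end{enumerate}

The closest earlier idea is the reflection DCA of Griewank and Walther \cite{GW20}. It deliberately flips the signs of the active kinks in an abs-linear representation of $\phi$, and it reaches a local minimizer under the kink qualification of \cite{GW16}. The reflection found here is geometric, and nmBDCA performs it without access to such a representation. Other methods attain inf-stationarity, on wider classes than ours, by adding a device: enumeration or sampling of nearly active pieces \cite{PRA,LHP,Niu}, a search along further directions \cite{ACV,GH}, or random perturbations of the iterates \cite{FY}. We leave the algorithm of \cite{FSS} unchanged. As far as we know, when $g$ has kinks, neither a guarantee beyond criticality nor an exact rate was available for it.

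We borrow two techniques. The avoidance of null sets for generic steps (Lemma~\ref{le:null}) adapts arguments from \cite{BHS,DD,MB}. Identification of a kink under strict complementarity, and the genericity of that condition, follow the pattern of \cite{HL,DIL}.

Section~\ref{s:pre} collects standard facts, and Section~\ref{s:alg} states the algorithm and the basic lemmas. Sections~\ref{s:pa} and~\ref{s:ps} treat piecewise affine and piecewise smooth objectives. Section~\ref{s:app} gives applications, and Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

We write $\vol$ for outer Lebesgue measure and $\Pi_W$ for the orthogonal projection onto a subspace $W$. A function is \emph{polyhedral} if it is the maximum of finitely many affine functions.

\begin{proposition}[\cite{Rock,BF}]\label{pr:poly}
Let $P\colon\R^n\to\R$ be polyhedral.
\begin{enumerate}
\item Each $\bx$ has a neighborhood in which $P(x)=P(\bx)+\max_{a\in\partial P(\bx)}\langle a,x-\bx\rangle$ and $\partial P(x)$ is the set of maximizers $a$.
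\item If $P$ is bounded below, then its set $X$ of minimizers is non-empty, and there is $c>0$ such that $P(x)\ge\min P+c\dist(x,X)$ for all $x$.
\end{enumerate}
\end{proposition}

The next fact follows from the area formula.

\begin{proposition}[{\cite[Section 3.3]{EG}}]\label{pr:area}
If $F\colon\R^n\to\R^n$ is locally Lipschitz and $\det DF\neq0$ almost everywhere, then $F^{-1}(Z)$ is null for every null set $Z$.
\end{proposition}

\section{Non-monotone BDCA as a reflection}\label{s:alg}

The following assumptions are in force, except in Example~\ref{ex:curved}.
\begin{itemize}[leftmargin=3.2em]
\item[\textbf{(H1)}] $g=g_0+P$ and $h=h_0+Q$, where $P,Q$ are polyhedral, and $g_0,h_0$ are strongly convex with modulus $\sigma>0$ and have locally Lipschitz gradients.
\item[\textbf{(H2)}] $\inf\phi>-\infty$.
\end{itemize}
We put $f=g_0-h_0$ and write $Q=\max_{v\in V}(\langle v,\cdot\rangle+q_v)$ with $V\subset\R^n$ finite.

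\begin{remark}
By the \emph{piecewise affine case} we mean $g_0=h_0=\frac\sigma2\|\cdot\|^2$. This is the convexification of \cite[Remark 3.1]{FSS} applied to $\phi=P-Q$. Every continuous piecewise affine function is such a difference.
\end{remark}

\subsection{The algorithm}

\noindent\textbf{Algorithm 1} (nmBDCA \cite{FSS}). The data are $\lambda_{-1}>0$, $\rho>0$, $\zeta\in(0,1)$ and $x^0\in\R^n$. For $k=0,1,\dots$:
\begin{enumerate}[label=\arabic*.]
\item Take $w^k\in\partial h(x^k)$, find the unique $y^k$ with $w^k\in\partial g(y^k)$, and put $d^k=y^k-x^k$. Stop if $d^k=0$.
\item Take $\nu_k>0$. Let $\lambda_k$ be the first number $\lambda$ in the list $\lambda_{k-1},\zeta\lambda_{k-1},\zeta^2\lambda_{k-1},\dots$ such that
\begin{equation}\label{eq:ls}
\phi(y^k+\lambda d^k)\le\phi(y^k)-\rho\lambda^2\|d^k\|^2+\nu_k .
\end{equation}
\item Put $x^{k+1}=y^k+\lambda_kd^k$.
\end{enumerate}

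A \emph{run} is any finite or infinite sequence produced in this way. The steps $\lambda_k$ are non-increasing and belong to $\Lambda:=\{\zeta^j\lambda_{-1}:j\ge0\}$. Thus they either tend to $0$ or are eventually constant. We keep the labels of \cite{FSS} for two strategies:
\[
\textbf{(S2)}\quad \textstyle\sum_k\nu_k<\infty,\qquad\qquad \textbf{(S3)}\quad \nu_k=o(\|d^k\|^2).
\]
The relative tolerance $\nu_k=\omega\|d^k\|^2/(k+1)$, used in the experiments of \cite{FSS}, satisfies (S3). By \cite[Proposition 4.1]{FSS}, the line search is finite and $\phi(x^{k+1})\le\phi(x^k)-\sigma\|d^k\|^2+\nu_k$. Summing shows that $d^k\to0$ under either strategy.

\begin{example}[{\cite[Problem 6.4]{FSS}}]\label{ex:joki}
In the piecewise affine case, let
\[
\phi(x)=|x_1-1|+100\big||x_1|-x_2\big|,\qquad Q(x)=100(|x_1|-x_2),\qquad P=\phi+Q .
\]
If $x^0_1<0$, linearizing $Q$ gives the model $\phi(x)+200\max\{x_1,0\}$, which has a sharp minimum at $0$. Hence $y^0=0$ when $x^0$ is close to $0$. With the convention $\sgn0=0$, DCA stops there, although the minimizer is $(1,1)$. For $x^0=(-t,0)$ the direction $d^0$ is uphill, since $\phi(\lambda d^0)=1+99\lambda t$ for small $\lambda$. Algorithm~1 nevertheless moves to $(\lambda_0t,0)$. The next model is $\phi(x)+200\max\{-x_1,0\}$, which decreases from $0$ towards $(1,1)$.
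\end{example}

\subsection{Two-sided critical points}

If $\langle\cdot,u\rangle$ has a unique maximizer on the polytope $\partial h(x)$, we denote that vertex by $w(x;u)$. Set
\[
\cU(x):=\{u\in\R^n:\ w(x;u)\text{ is defined and belongs to }\partial g(x)\}.
\]

\begin{definition}\label{def:two}
A point $x$ is \emph{two-sided critical} if there is $u$ such that $u\in\cU(x)$ and $-u\in\cU(x)$.
\end{definition}

Inf-stationary points are two-sided critical, and two-sided critical points are critical. The three notions agree wherever $h$ is differentiable.

Let $\cN(x)$ be the span of $(\partial P(x)-\partial P(x))\cup(\partial Q(x)-\partial Q(x))$. Put $\cT(x)=\cN(x)^\perp$ and $\cM(x)=x+\cT(x)$. We call $(\partial P(x),\partial Q(x),\cM(x))$ the \emph{type} of $x$. It is determined by the affine pieces of $P$ and $Q$ that are active at $x$, so there are finitely many types. The set $\cU(x)$ is open. It is invariant under positive scaling and under translation by $\cT(x)$.

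\begin{definition}
A point $x$ is \emph{non-degenerate} if each vertex $w$ of $\partial h(x)$ that belongs to $\partial g(x)$ is interior to $\partial g(x)$ relative to $w+\cN(x)$.
\end{definition}

\begin{lemma}\label{le:refl}
For each $\bx$ there is $\delta>0$ with the following property. Suppose that $x,y$ are within $\delta$ of $\bx$, that $h$ is differentiable at $x$, and that $\nabla h(x)\in\partial g(y)$. Then:
\begin{enumerate}
\item $x-\bx\in\cU(\bx)$ and $w(\bx;x-\bx)=\nabla h_0(\bx)+\nabla Q(x)$;
\item if $\bx$ is non-degenerate, then $y-\bx\in\cT(\bx)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $\delta$, Proposition~\ref{pr:poly}(i) shows that $w:=\nabla h_0(\bx)+\nabla Q(x)$ equals $w(\bx;x-\bx)$. Since $\nabla h(x)-\nabla g_0(y)\in\partial P(y)$, it also shows that
\[
a:=\nabla h(x)-\nabla g_0(y)+\nabla g_0(\bx)
\]
belongs to $\partial g(\bx)$ and maximizes $\langle\cdot,y-\bx\rangle$ there. We have $\|a-w\|=O(\delta)$, and $\partial h(\bx)$ has finitely many vertices. So $w\in\partial g(\bx)$ if $\delta$ is small, which proves (i). If $\bx$ is non-degenerate and $\delta$ is small, then $a$ is also interior to $\partial g(\bx)$ relative to $w+\cN(\bx)$. A linear function maximized at such a point vanishes on $\cN(\bx)$. This proves (ii).
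\end{proof}

\subsection{Exceptional initial points}

For $v\in V$, let $Y_v(x)$ be the point $y$ with $\nabla h_0(x)+v\in\partial g(y)$. The map $Y_v$ is locally Lipschitz because $\partial g$ is strongly monotone. Put $F_{v,\lambda}=(1+\lambda)Y_v-\lambda I$. We call $\lambda_{-1}$ \emph{regular} if $F_{v,\lambda}^{-1}(Z)$ is null for all $v\in V$, all $\lambda\in\Lambda$ and all null sets $Z$.

\begin{lemma}\label{le:null}
\begin{enumerate}
\item For each $\zeta$, all but countably many $\lambda_{-1}>0$ are regular. In the piecewise affine case all of them are.
\item Let $\lambda_{-1}$ be regular and let $Z$ be null. For almost every $x^0$, all iterates of all runs from $x^0$ lie outside $Z$ and are points of differentiability of $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $v$ and a ball $B$. Let $Z_\lambda$ be the set of $x\in B$ at which $DY_v(x)$ exists and has the eigenvalue $\lambda/(1+\lambda)$. Each $x$ belongs to at most $n$ of these sets, so $\sum_{\lambda>0}\vol(Z_\lambda)\le n\vol(B)$. Hence, for all but countably many $\lambda$, we have $\det DF_{v,\lambda}\ne0$ almost everywhere. The first claim follows from Proposition~\ref{pr:area}.

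In the piecewise affine case, $y=Y_v(x)$ means that $\sigma(x-y)+v\in\partial P(y)$. Let $a$ be the slope of a piece of $P$ active at $y$. Then $y$ is the projection of $x+(v-a)/\sigma$ onto the affine subspace where the pieces active at $y$ agree. So at each point $F_{v,\lambda}$ agrees with one of finitely many affine maps, whose linear parts have eigenvalues in $\{1,-\lambda\}$. These maps are invertible.

(ii) Add to $Z$ the null set where $Q$ is not differentiable. If $x^k$ is the first iterate in $Z$, then it is the image of $x^0$ under a composition of $k$ maps $F_{v,\lambda}$. There are countably many such compositions, and each pulls $Z$ back to a null set.
\end{proof}

If $\lambda_k\to0$, there are uncountably many possible step sequences, and a countable union of null sets no longer covers them. The next lemma handles this case.

\begin{lemma}\label{le:vol}
Let $X$ be a Euclidean space of dimension $m\ge1$, let $D\subseteq X$, let $J$ be a finite set, and let $K,\bar\lambda>0$. For $i\in J$ and $\lambda\in\Lambda\cap(0,\bar\lambda]$, let $\Phi_{i,\lambda}\colon D\to X$ satisfy
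\[
\vol\big(\Phi_{i,\lambda}^{-1}(Z)\big)\le K\lambda^{1-m}\vol(Z)\qquad\text{for all }Z\subseteq X .
\]
Then there is a null set $E\subset X$ that contains all but finitely many terms of every sequence satisfying
\[
u^{k+1}=\Phi_{i_k,\lambda_k}(u^k),\qquad \lambda_k\to0,\qquad \|u^{k+1}\|=O(\lambda_k\|u^k\|).
\]
\end{lemma}
\begin{proof}
For an integer $C\ge1$, choose $\epsilon\in(0,\bar\lambda]$ such that
\[
q:=KC^m\,\#J\sum_{\lambda\in\Lambda,\ \lambda\le\epsilon}\lambda<1 .
\]
Let $B$ be the unit ball. Let $E_C$ be the set of points $u^0\in B$ that start a sequence $u^{k+1}=\Phi_{i_k,\lambda_k}(u^k)$ with $\lambda_k\le\epsilon$ and $\|u^{k+1}\|\le C\lambda_k\|u^k\|$ for all $k$. Fix the first $p$ pairs $(i_k,\lambda_k)$. Then $u^p$ lies in the ball of radius $\prod_{k<p}C\lambda_k$. This confines $u^0$ to a set of measure at most $\vol(B)\prod_{k<p}KC^m\lambda_k$. Summing over all choices of the pairs gives $\vol(E_C)\le q^p\vol(B)$ for every $p$, so $E_C$ is null. A sequence as in the statement tends to $0$, and so it lies in some $E_C$ from some index on. Take $E=\bigcup_CE_C$.
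\end{proof}

\section{Convergence analysis: $\phi$ piecewise affine}\label{s:pa}

In this section the data may be degenerate, and the iterates are not assumed to be bounded.

\begin{theorem}\label{th:pa}
In the piecewise affine case, let $\lambda_{-1},\rho,\zeta$ be arbitrary. For almost every $x^0$, each run with strategy \emph{(S3)} either stops at a local minimizer or converges to a two-sided critical point $\bx$. In the latter case, $\lambda_k\to0$ and $\|x^{k+1}-\bx\|=o(\|x^k-\bx\|^2)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:null}, we may assume that $v^k:=\nabla Q(x^k)$ exists for all $k$. If the run stops, its last point is then inf-stationary. It is a local minimizer because $\phi$ is piecewise affine. Suppose now that the run is infinite, so that $d^k\to0$.

\emph{Step 1: convergence.} For $v\in V$, the polyhedral function $P_v=P-\langle v,\cdot\rangle-q_v$ majorizes $\phi$, so it is bounded below. Let $X_v$ be its set of minimizers, and let $c>0$ satisfy Proposition~\ref{pr:poly}(ii) for every $P_v$. The point $y^k$ minimizes $P_{v^k}+\frac\sigma2\|\cdot-x^k\|^2$, so $-\sigma d^k\in\partial P_{v^k}(y^k)$. With $m_k=\min P_{v^k}$, this gives
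\[
c\dist(y^k,X_{v^k})\le P_{v^k}(y^k)-m_k\le\sigma\|d^k\|\dist(y^k,X_{v^k}).
\]
Thus, for large $k$, the point $y^k$ lies in $X_{v^k}$ and is the projection of $x^k$ onto that set. It follows that $\phi(y^k)\le m_k$ and $\phi(x^k)=P_{v^k}(x^k)\ge m_k+c\|d^k\|$. If $L$ is a Lipschitz constant of $\phi$, then \eqref{eq:ls} yields
\[
m_{k+1}+c\|d^{k+1}\|\le\phi(x^{k+1})\le m_k+\min\big\{\nu_k-\rho\lambda_k^2\|d^k\|^2,\ L\lambda_k\|d^k\|\big\}.
\]
The sequence $(m_k)$ takes finitely many values and $\nu_k\to0$. So $(m_k)$ is eventually non-increasing, and hence eventually constant. Therefore, for large $k$,
\begin{equation}\label{eq:fast}
c\|d^{k+1}\|+\rho\lambda_k^2\|d^k\|^2\le\nu_k,\qquad c\|d^{k+1}\|\le L\lambda_k\|d^k\| .
\end{equation}
By (S3), $\lambda_k\to0$ and $\|d^{k+1}\|=o(\|d^k\|^2)$. Thus $x^k$ converges to some $\bx$, and
\begin{equation}\label{eq:tail}
u^k:=x^k-\bx=-\sum_{j\ge k}(1+\lambda_j)d^j,\qquad \|u^k\|/\|d^k\|\to1 .
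\end{equation}
This proves the stated rate.

\emph{Step 2: an exact hit gives a reflection.} By Lemma~\ref{le:refl}(i), for large $k$ we have $u^k\in\cU(\bx)$ and $v^k\in\partial P(\bx)$. If $y^k=\bx$ for infinitely many $k$, then $u^{k+1}=-\lambda_ku^k$ for those $k$, and $\bx$ is two-sided critical.

\emph{Step 3: exact hits occur for almost every $x^0$.} Suppose that $y^k\ne\bx$ for all large $k$. Write $\cN=\cN(\bx)$ and $m=\dim\cN$. For large $k$, both $v^k$ and $v^k-\sigma d^k\in\partial P(y^k)$ belong to $\partial P(\bx)$. Hence $d^k\in\cN$, and in particular $m\ge1$. By \eqref{eq:tail}, $u^k$ and $y^k-\bx$ also belong to $\cN$.

For $v\in V\cap\partial P(\bx)$, the set $X_v-\bx$ coincides near $0$ with the polyhedral cone
\[
K_v=\{u:\ \langle a-v,u\rangle\le0\ \text{ for all }a\in\partial P(\bx)\}.
\]
So $y^k-\bx$ is the projection of $u^k$ onto $K_{v^k}$, and hence onto $K_{v^k}\cap\cN$. Let $W_k$ be the span of the face of $K_{v^k}\cap\cN$ that has $y^k-\bx$ in its relative interior. Then $y^k-\bx=\Pi_{W_k}u^k$, so $W_k\neq\{0\}$. Moreover,
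\[
u^{k+1}=\Phi_{W_k,\lambda_k}u^k,\qquad\text{where }\Phi_{W,\lambda}:=\Pi_W-\lambda(I-\Pi_W)\ \text{ on }\cN .
\]
For $W\ne\{0\}$ and $\lambda\le1$ we have $|\det\Phi_{W,\lambda}|=\lambda^{m-\dim W}\ge\lambda^{m-1}$. Also, \eqref{eq:fast} and \eqref{eq:tail} give $\|u^{k+1}\|=O(\lambda_k\|u^k\|)$. The subspaces $W_k$ come from a finite family that depends only on the type of $\bx$. Lemma~\ref{le:vol} therefore gives a null subset $E$ of $\cN$, depending only on that type, such that $x^k\in\cM(\bx)+E$ for large $k$. There are finitely many sets $\cM(\bx)+E$, and each is null in $\R^n$. By Lemma~\ref{le:null}(ii), this case occurs only for a null set of initial points.
\end{proof}

\section{Convergence analysis: $\phi$ piecewise smooth}\label{s:ps}

We now allow general $g_0$ and $h_0$ in (H1).

\subsection{Asymptotic convergence analysis}

\begin{theorem}\label{th:cluster}
Let $\lambda_{-1}$ be regular. For almost every $x^0$, each finite run stops at an inf-stationary point, and every non-degenerate cluster point of an infinite run with $d^k\to0$ is two-sided critical. In particular, this applies under \emph{(S2)} and under \emph{(S3)}.
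\end{theorem}
\begin{proof}
By Lemma~\ref{le:null}, we may assume that $h$ is differentiable at all iterates. This settles finite runs. Let $\bx$ be a non-degenerate cluster point. Since $d^k\to0$ and $\lambda_k\le\lambda_{-1}$, there is $k$ for which $x^k,y^k,x^{k+1},y^{k+1}$ are all within the distance $\delta$ of Lemma~\ref{le:refl} from $\bx$. Then $x^k-\bx\in\cU(\bx)$, $y^k-\bx\in\cT(\bx)$ and
\[
(1+\lambda_k)(y^k-\bx)-\lambda_k(x^k-\bx)=x^{k+1}-\bx\in\cU(\bx).
\]
As $\lambda_k>0$, the invariances of $\cU(\bx)$ give $-(x^k-\bx)\in\cU(\bx)$.
\end{proof}

\begin{proposition}\label{pr:generic}
For almost every $b\in\R^n$, all points are non-degenerate for the components $g-\langle b,\cdot\rangle$ and $h$.
\end{proposition}
\begin{proof}
Types do not depend on $b$. Fix a type $(A,B,\cM)$, with normal space $\cN$, and a vertex $v$ of $B$. Let $\Gamma$ be the boundary of $A$ in the affine space $A+\cN$; it is empty if $\cN=\{0\}$. Suppose that the vertex $\nabla h_0(x)+v$ violates non-degeneracy at a point $x$ of this type. Then $b=\nabla f(x)+a-v$ for some $(x,a)\in\cM\times\Gamma$. The set $\cM\times\Gamma$ is a finite union of polyhedra of dimension at most $n-1$, so its image under a locally Lipschitz map is null in $\R^n$. There are finitely many types and vertices.
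\end{proof}

\begin{remark}
Non-degeneracy cannot be dropped from Theorem~\ref{th:cluster}. Let $g(x)=x^2$ and $h(x)=x^2/2+\max\{0,-x\}$ on $\R$. If $\lambda_{-1}<1$ and $x^0>0$, then $x^{k+1}=(1-\lambda_k)x^k/2\to0$, and $0$ is not two-sided critical.
\end{remark}

The kinks must also be flat, because curvature can keep all iterates on one side.

\begin{example}\label{ex:curved}
On $\R^2$, let $\bx=(1,0)$ and
\[
h(x)=\tfrac12\|x\|^2+2\max\{\|x\|-1,0\},\qquad g(x)=h(x)+\|x-\bx/2\|^2 .
\]
Then $\partial h(\bx)=[1,3]\bx$ and $\partial g(\bx)=[2,4]\bx$. One vertex of $\partial h(\bx)$ is in the relative interior of $\partial g(\bx)$, and the other is outside $\partial g(\bx)$. So strict complementarity holds, and $\bx$ is not two-sided critical.

Let $x=(1+s)(\cos\theta,\sin\theta)$ with $0<\theta<\theta_0$ and $0<s<\theta^2/64$. For unit vectors $y$ we have $\partial g(y)=[3,5]y-\bx$. So, for small $\theta_0$, the subproblem returns the unit vector $y$ in the direction of $(3+s)(\cos\theta,\sin\theta)+\bx$. Its polar angle is $3\theta/4+o(\theta)$. Hence $d=y-x$ satisfies
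\[
\langle y,d\rangle=\theta^2/32-s+o(\theta^2),\qquad \|d\|^2=\theta^2/16+o(\theta^2).
\]
Uniformly in $\lambda\in(0,1/6]$, the coordinates of $y+\lambda d$ are therefore
\[
s^+=\lambda\big[(1+\lambda)\theta^2/32-s+o(\theta^2)\big],\qquad \theta^+=(3-\lambda)\theta/4+o(\theta).
\]
Now $2\lambda(1+\lambda)\le7/18<(17/24)^2\le(3-\lambda)^2/16$. For small $\theta_0$ we get $0<s^+<(\theta^+)^2/64$ and $0<\theta^+<4\theta/5$. Thus, if $\lambda_{-1}\le1/6$, every run from this open set converges to $\bx$.
\end{example}

\subsection{Points of attraction}

For the rest of this section we fix a point $\bx$, omit it from $\cU,\cN,\cT$, and assume:
\begin{itemize}[leftmargin=3.2em]
\item[\textbf{(H3)}] $g_0,h_0$ are of class $C^2$, $\bx$ is non-degenerate, and $\nabla^2f(\bx)$ is positive definite on $\cT$.
\end{itemize}
Let $G$ and $H$ be the restrictions to $\cT$ of $\Pi_\cT\nabla^2g_0(\bx)$ and $\Pi_\cT\nabla^2h_0(\bx)$. The operator $M=G^{-1}H$ is self-adjoint for the norm $\|t\|_G=\langle Gt,t\rangle^{1/2}$, and its eigenvalues lie in $(0,1)$. Let $\mu$ be the largest one, with $\mu=0$ if $\cT=\{0\}$.

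By strong convexity, for each $u\in\R^n$ there is a unique $S(u)\in\cT$ such that
\begin{equation}\label{eq:S}
\Pi_\cT\big(\nabla g_0(\bx+S(u))-\nabla g_0(\bx)\big)=\Pi_\cT\big(\nabla h_0(\bx+u)-\nabla h_0(\bx)\big).
\end{equation}
By the implicit function theorem, $S$ is $C^1$, $S(0)=0$ and $DS(0)|_\cT=M$. Put $R_\lambda=(1+\lambda)S-\lambda I$. We write $u^k=x^k-\bx=t^k+z^k$ with $t^k\in\cT$ and $z^k\in\cN$.

\begin{lemma}\label{le:form}
If $u^k\in\cU$ is small enough, then $y^k=\bx+S(u^k)$. Hence, unless the run stops,
\begin{equation}\label{eq:form}
u^{k+1}=R_{\lambda_k}(u^k),\qquad z^{k+1}=-\lambda_kz^k .
\end{equation}
\end{lemma}
\begin{proof}
By Proposition~\ref{pr:poly}(i), $v=\nabla Q(x^k)$ exists and $\nabla h_0(\bx)+v=w(\bx;u^k)\in\partial g(\bx)$. Thus $Y_v(\bx)=\bx$, and $y^k=Y_v(x^k)$ is close to $\bx$. Lemma~\ref{le:refl}(ii) gives $y^k-\bx\in\cT$. The vectors $\nabla h_0(x^k)+v-\nabla g_0(y^k)$ and $\nabla h_0(\bx)+v-\nabla g_0(\bx)$ both lie in $\partial P(\bx)$. Their difference is therefore in $\cN$, so $y^k-\bx$ solves \eqref{eq:S}.
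\end{proof}

In particular, $S$ is the local form of a DCA step. The spectral radius $\mu$ of $DS(0)$ is the local linear rate of DCA along the kink.

\begin{theorem}\label{th:converse}
Assume \emph{(H3)}, and let $\lambda_{-1}<1$ be regular. If $\bx$ is two-sided critical, then there is a non-empty open set of initial points from which every run converges to $\bx$ or stops there. Otherwise, the initial points from which some run does so form a null set.
\end{theorem}
\begin{proof}
A convergent run has $d^k\to0$, so the second claim follows from Theorem~\ref{th:cluster}. For the first, note that
\[
DR_\lambda(0)(t+z)=\big((1+\lambda)M-\lambda I\big)t+(1+\lambda)DS(0)z-\lambda z .
\]
For $0<\lambda\le\lambda_{-1}$, the eigenvalues of $(1+\lambda)M-\lambda I$ lie in $(-\lambda_{-1},\mu]$. Use the norm $\|t\|_G+\kappa\|z\|$ with $\kappa$ large. Then the maps $R_\lambda$ are contractions on a small ball about $0$, with a common constant less than $1$. Let $u^0$ be in this ball and in the non-empty open cone $\cU\cap(-\cU)$. By \eqref{eq:form} and induction, every $u^k$ stays in both sets. So an infinite run has $u^k\to0$. If the run stops at $x^k$, then $u^k$ is a fixed point of $R_\lambda$, and so $u^k=0$.
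\end{proof}

\subsection{Exact rate of convergence}

\begin{theorem}\label{th:rate}
Assume \emph{(H3)} with $\cT\neq\{0\}$ and $\cN\ne\{0\}$, and let $\lambda_{-1}$ be regular. For almost every $x^0$, the following holds for each infinite run that satisfies \emph{(S3)} and converges to $\bx$. The step size is eventually a constant $\lambda_\infty>0$, and
\[
\lim_{k\to\infty}\|x^k-\bx\|^{1/k}=r:=\mu-\lambda_\infty(1-\mu),\qquad \lambda_\infty\le r^2 .
\]
Consequently,
\begin{equation}\label{eq:rstar}
\mu^2<r_*(\mu)\le r<\mu,\qquad\text{where } r_*(\mu):=\frac{2\mu}{1+\sqrt{1+4\mu(1-\mu)}} .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{le:null}, we may assume that $h$ is differentiable at all iterates and that $z^k\ne0$ for all $k$. By Lemmas~\ref{le:refl} and~\ref{le:form}, for large $k$ we have $u^k\in\cU$ and \eqref{eq:form} holds. Hence $-z^k\in\cU$ for large $k$. Since $z^k\to0$ and the steps are non-increasing, eventually $\lambda_k<1$.

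Write $d^k=e^k-z^k$, where $e^k=S(u^k)-t^k\in\cT$. Then $e^k=(M-I)t^k+O(\|z^k\|)+o(\|u^k\|)$, and $M-I$ is invertible. Therefore
\begin{equation}\label{eq:equiv}
\|e^k\|=O(\|u^k\|),\qquad \|u^k\|=O(\|e^k\|+\|z^k\|).
\end{equation}

\emph{Step 1: the line search test.} Put $\psi=\phi'(\bx;\cdot)$ and $\tilde f(u)=f(\bx+u)-f(\bx)-\langle\nabla f(\bx),u\rangle$. The sets $\partial g(\bx)$ and $\partial h(\bx)$ meet, so they lie in a single translate of $\cN$. Thus, for small $t\in\cT$ and $z\in\cN$,
\[
\phi(\bx+t+z)=\phi(\bx)+\tilde f(t+z)+\psi(z).
\]
For $z\in\cU\cap\cN$ we have $\psi(z)=\max_{a\in\partial g(\bx)}\langle a-w(\bx;z),z\rangle$. By non-degeneracy, there are $c,C>0$ with $c\|z\|\le\psi(z)\le C\|z\|$ for these $z$. Next, $\nabla\tilde f(y^k-\bx)\to0$, and \eqref{eq:S} gives
\[
\Pi_\cT\nabla\tilde f(y^k-\bx)=\Pi_\cT\big(\nabla h_0(x^k)-\nabla h_0(y^k)\big)=-He^k+O(\|z^k\|)+o(\|e^k\|).
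\]
Expanding $\tilde f$ at $y^k-\bx$, we obtain, uniformly in $\lambda\in(0,1]$,
\begin{multline}\label{eq:test}
\lambda^{-1}\big[\phi(y^k+\lambda d^k)-\phi(y^k)+\rho\lambda^2\|d^k\|^2\big]\\
=\psi(-z^k)-\langle He^k,e^k\rangle+O(\lambda\|e^k\|^2)+o(\|z^k\|+\|e^k\|^2).
\end{multline}

\emph{Step 2: the steps do not tend to zero.} Suppose that $\lambda_k\to0$. Then the trial step $\lambda_{k-1}$ is rejected for infinitely many $k$. For those $k$, the expression \eqref{eq:test} is positive at $\lambda=\lambda_{k-1}$. This forces $\|e^k\|^2=O(\|z^k\|)$, and then $\|u^k\|^2=O(\|z^k\|)$ by \eqref{eq:equiv}. Since $\|z^k\|^{1/k}\to0$ by \eqref{eq:form}, we get
\begin{equation}\label{eq:super}
\liminf_{k\to\infty}\|u^k\|^{1/k}=0 .
\end{equation}
Let $2\gamma$ be the smallest eigenvalue of $M$. On a small ball $D$ about $0$, and for small $\lambda$, the derivative of $\Pi_\cT R_\lambda$ with respect to $t$ is within $\gamma$ of $M$. Hence, on $D$,
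\begin{equation}\label{eq:colip}
\|\Pi_\cT R_\lambda(t+z)-\Pi_\cT R_\lambda(t'+z)\|_G\ge\gamma\|t-t'\|_G .
\end{equation}
Taking $t'=0$ gives $\|t^{k+1}\|_G\ge\gamma\|t^k\|_G-C_1\|z^k\|$ for large $k$, with a constant $C_1>0$.

Suppose that $\|t^k\|_G\ge(2C_1/\gamma)\|z^k\|$ at some large $k$. Then $\|t^{k+1}\|_G\ge(\gamma/2)\|t^k\|_G>0$. As $\lambda_k\le\gamma/2$, the same supposition holds at $k+1$, and by induction at all later indices. This contradicts \eqref{eq:super}. Therefore $\|u^k\|=O(\|z^k\|)$, and \eqref{eq:form} gives $\|u^{k+1}\|=O(\lambda_k\|u^k\|)$.

The $\cN$-component of $R_\lambda(t+z)$ is $-\lambda z$. Together with \eqref{eq:colip}, this shows that $R_\lambda$ is injective on $D$ and that
\[
|\det DR_\lambda|\ge\gamma^{\dim\cT}\lambda^{\dim\cN}\ge\gamma^n\lambda^{n-1}.
\]
By Lemma~\ref{le:vol}, the run enters a fixed null set. By Lemma~\ref{le:null}(ii), we may discard this case.

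\emph{Step 3: the bound on the limiting step.} We now have $\lambda_k=\lambda\in(0,1)$ for large $k$. This step is accepted, so by (S3) the expression \eqref{eq:test} is at most $\|d^k\|^2$ for large $k$. Hence $\|z^k\|=O(\|e^k\|^2)=O(\|u^k\|^2)$. As $\|z^k\|$ is eventually a positive multiple of $\lambda^k$, it follows that $\liminf\|u^k\|^{1/k}\ge\sqrt\lambda$.

The map $DS(0)$ has range $\cT$ and is invertible and diagonalizable on $\cT$. So $A:=DR_\lambda(0)$ is diagonalizable. Its smallest eigenvalue is $-\lambda$ and its largest is $r=(1+\lambda)\mu-\lambda$. Since $u^{k+1}=Au^k+o(\|u^k\|)$, we have $\limsup\|u^k\|^{1/k}\le\max\{\lambda,r\}$. As $\sqrt\lambda>\lambda$, we conclude that $r\ge\sqrt\lambda$.

\emph{Step 4: the rate equals $r$.} The other eigenvalues of $A$ have modulus at most some $r'<r$. In this step we use a Euclidean norm in which the eigenspaces of $A$ are orthogonal. Write $u=\alpha+\beta$, where $\alpha$ is in the eigenspace of $r$ and $\beta$ is orthogonal to it. Let $\cC=\{u:\|\beta\|\le\|\alpha\|\}$. Choose $0<\eta<(r-r')/4$ and a ball $D'$ about $0$ on which $\|DR_\lambda-A\|\le\eta$. The mean value inequality gives two facts.
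\begin{enumerate}[label=(\alph*)]
\item If two points of $D'$ differ by a vector of $\cC$, then so do their images under $R_\lambda$. The norm of the $\alpha$-component of the difference is multiplied by at least $r-2\eta$.
\item If $u\in D'\setminus\cC$, then $R_\lambda$ multiplies $\|\beta\|$ by at most $r'+2\eta$.
\end{enumerate}
Let $\Sigma_\lambda$ be the set of points whose whole $R_\lambda$-orbit lies in $D'\setminus\cC$. By (b), these orbits are $O((r'+2\eta)^k)$. By (a), two distinct points of $\Sigma_\lambda$ cannot differ by a vector of $\cC$. So $\Sigma_\lambda$ is the graph of a Lipschitz function $\beta\mapsto\alpha$, and it is null. Since $\Lambda$ is countable, we may assume that the run avoids all the sets $\bx+\Sigma_\lambda$. Then $u^k\in\cC\setminus\{0\}$ for some large $k$. By (a), applied to $u^k$ and $0$, the same holds at all later indices. Hence $\alpha^{k+1}=r\alpha^k+o(\|\alpha^k\|)$, and $\|u^k\|^{1/k}\to r$.

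Finally, $0<\lambda\le r^2$ gives $r<\mu$ and $(1-\mu)r^2+r\ge\mu$. The positive root of $(1-\mu)r^2+r=\mu$ is $r_*$, so $r\ge r_*$. Since $r_*^2<\mu$, we also have $r_*=\mu-(1-\mu)r_*^2>\mu^2$.
\end{proof}

The bound $r_*(\mu)$ is attained for every $\mu$.

\begin{example}
On $\R^2$, let $g(x)=\|x\|^2/(2\mu)+|x_2|$ and $h(x)=\|x\|^2/2$. For $|x_2|\le1$ the subproblem returns $y=(\mu x_1,0)$. Hence $y+\lambda d=(rx_1,-\lambda x_2)$ with $r=\mu-\lambda(1-\mu)$, and
\[
\phi(y+\lambda d)-\phi(y)+\rho\lambda^2\|d\|^2=-\lambda(1-\mu)^2\Big(\frac{\mu+r}{2\mu}-\rho\lambda\Big)x_1^2+\lambda|x_2|+O(x_2^2).
\]
Take $\rho\le1/2$ and $\lambda=\lambda_{-1}=r_*^2$, so that $r=r_*$. For small $\epsilon$, the right-hand side is negative on the open set $\{|x_2|<\epsilon\min\{1,x_1^2\}\}$. This set is invariant because $\lambda=r^2$. All runs from it have rate $r_*$.

The ratio $\log r_*/\log\mu$ tends to $2$ as $\mu\to1$, so the factor two cannot be lowered. For $\mu=1/2$ this example is, up to a translation, the local form of \cite[Example 3.3]{FSS}, and $r_*=\sqrt2-1$. The limit is caused by the kink: without the term $|x_2|$, the same computation shows that every rate $r\in(0,\mu)$ occurs for suitable $\lambda_{-1}$ and $\rho$.
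\end{example}

\section{Local minimizers and test problems}\label{s:app}

We first recall the \emph{linear independence kink qualification} (LIKQ) of \cite{GW16}. Given affine functions $\ell_1,\dots,\ell_p$ and numbers $c_{ij}$, define switching functions $\chi_i=\ell_i+\sum_{j<i}c_{ij}|\chi_j|$. We call $\chi_i$ \emph{first-level} if $c_{ij}=0$ for all $j$. Let $J=\{i:\chi_i(\bx)=0\}$. Near $\bx$, each $|\chi_j|$ with $j\notin J$ equals $\chi_j$ or $-\chi_j$. Successive substitution gives, for small $u$,
\begin{equation}\label{eq:likq}
\chi_i(\bx+u)=\langle a_i,u\rangle+\sum_{j\in J,\ j<i}\tilde c_{ij}\,|\chi_j(\bx+u)|,\qquad i\in J .
\end{equation}
LIKQ holds at $\bx$ if the vectors $a_i$, $i\in J$, are linearly independent.

\begin{proposition}\label{pr:inf}
A two-sided critical point $\bx$ is inf-stationary in each of the following cases.
\begin{enumerate}
\item $\partial h(\bx)$ is a point or a segment.
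\item Up to affine terms, $P=\sum_i\alpha_i|\chi_i|$ and $Q=\sum_i\beta_i|\chi_i|$. Here $\beta_i\ge0$, $\beta_i=0$ unless $\chi_i$ is first-level, and LIKQ holds at $\bx$.
\item $P=\tau\|\cdot\|_1$ and $Q=\tau\|\cdot\|_{(K)}$, as in \cite{GTT}, and $\bx$ is non-degenerate. Here $\tau>0$, $1\le K\le n$, and $\|x\|_{(K)}$ is the sum of the $K$ largest numbers $|x_i|$.
\end{enumerate}
If in addition $f$ is convex, then $\bx$ is a local minimizer.
\end{proposition}
\begin{proof}
Let $w^\pm=w(\bx;\pm u)\in\partial g(\bx)$. In case (i), $\partial h(\bx)=[w^-,w^+]\subseteq\partial g(\bx)$.

(ii) Let $Z_i$, $i\in J$, be the positively homogeneous functions on $\R^n$ defined by the recursion \eqref{eq:likq}. Complete $(a_i)_{i\in J}$ to a basis, and put $Z_l=\langle a_l,\cdot\rangle$ for the added vectors. For $i\in J$ we have $\langle a_i,\cdot\rangle=Z_i-\sum_j\tilde c_{ij}|Z_j|$. Hence $Z\colon\R^n\to\R^n$ is a bijection, and every linear function is a linear combination of the $Z_l$ and the $|Z_l|$. The same is then true of $\psi=\phi'(\bx;\cdot)$. Thus $\psi\circ Z^{-1}$ is a sum of functions of one coordinate, each vanishing at $0$. It suffices to show that $\psi(\xi)\ge0$ when $Z(\xi)$ has only one non-zero coordinate.

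Let $J_0=\{i\in J:\beta_i>0\}$. Then $\partial h(\bx)=w_0+\sum_{i\in J_0}\beta_i[-a_i,a_i]$ for some $w_0$, and $w^\pm=w_0\pm\sum_{i\in J_0}\beta_is_ia_i$ for some signs $s_i\in\{-1,1\}$. For $i\in J_0$ we have $Z_i=\langle a_i,\cdot\rangle$, so at most one of the numbers $\langle a_i,\xi\rangle$, $i\in J_0$, is non-zero. Therefore
\[
h'(\bx;\xi)=\max\{\langle w^+,\xi\rangle,\langle w^-,\xi\rangle\}\le g'(\bx;\xi).
\]
This proves $\psi\ge0$, which is equivalent to inf-stationarity.

(iii) Put $v^\pm=w^\pm-\nabla h_0(\bx)$, so that $v^\pm-\nabla f(\bx)\in\partial P(\bx)$. Suppose that $\bx$ has fewer than $K$ non-zero entries. Then $\{v_i^+,v_i^-\}=\{\tau,-\tau\}$ for some $i$ with $\bx_i=0$. The two inequalities $|\pm\tau-\partial_if(\bx)|\le\tau$ force $\partial_if(\bx)=0$. This puts $w^+$ on the relative boundary of $\partial g(\bx)$, contrary to non-degeneracy. So $\bx$ has at least $K$ non-zero entries, and all elements of $\partial Q(\bx)$ vanish off its support. By non-degeneracy, $\cN(\bx)$ is spanned by $\partial P(\bx)-\partial P(\bx)$, so its elements vanish on that support. Hence $\partial Q(\bx)$ is a point, and (i) applies.

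If $f$ is convex, then $\phi(\bx+\xi)\ge\phi(\bx)+\phi'(\bx;\xi)$ for small $\xi$. This gives the last claim.
\end{proof}

Theorem~\ref{th:pa} and Proposition~\ref{pr:inf} give the following result.

\begin{corollary}\label{co:loc}
In the piecewise affine case, suppose that condition \emph{(ii)} of Proposition~\ref{pr:inf} holds at every point. Then, for all parameters and almost every $x^0$, each run with strategy \emph{(S3)} converges to a local minimizer or stops at one.
\end{corollary}

The corollary applies to Example~\ref{ex:joki}, with switching functions $x_1$, $x_1-1$ and $|x_1|-x_2$. The only local minimizer there is $(1,1)$. This agrees with the success rate of $100\%$ in \cite[Table 1]{FSS}, although that problem is stated in \cite{FSS} without the quadratic terms.

\begin{corollary}
In the piecewise affine case, let $n\ge2$ and
\[
\phi(x)=\frac14|x_1-1|+\sum_{i=1}^{n-1}\big|x_{i+1}-2|x_i|+1\big|,\qquad Q(x)=2\sum_{i=1}^{n-1}|x_i|,\qquad P=\phi+Q .
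\]
For all parameters and almost every $x^0$, nmBDCA with strategy \emph{(S3)} converges to the global minimizer $(1,\dots,1)$. In contrast, there are $2^{n-1}-1$ other points at each of which DCA, with $\sgn0=0$, stops from a non-empty open set of initial points.
\end{corollary}
\begin{proof}
Put $\chi_i=x_{i+1}-2|x_i|+1$. The function $P$ is polyhedral because $|\chi_i|+2|x_i|=\max\{x_{i+1}+1,\,4|x_i|-x_{i+1}-1\}$. By \cite{GO}, the only local minimizer of $\phi$ is $(1,\dots,1)$. For the first claim it remains to check LIKQ, at any point $\bx$, for the switching functions $x_1-1$, $x_i$ and $\chi_i$, with $i<n$.

Split $\{1,\dots,n\}$ into maximal intervals $[p,q]$ such that $\chi_i(\bx)=0$ for $p\le i<q$. Active vectors from different intervals have disjoint supports. One interval contributes the independent vectors $e_{i+1}-2\sgn(\bx_i)e_i$, $p\le i<q$, where the $e_i$ are the coordinate vectors. Within it, an entry $0$ or $1$ of $\bx$ is followed only by entries $\pm1$. So there is at most one further active vector $e_j$, and then $\bx_i\ne0$ for $p\le i<j$. The vector with $u_p=1$ and $u_{i+1}=2\sgn(\bx_i)u_i$ is orthogonal to the former vectors but not to $e_j$. Thus LIKQ holds, and Corollary~\ref{co:loc} applies.

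For the second claim, let all $\chi_i$ vanish at $\bx$, and let $\bx_j=0$ for some $j<n$. Solving backwards from $j$ shows that $0<|\bx_i|<1$ for $i<j$, and that there are $2^{j-1}$ such points. This gives $2^{n-1}-1$ points in all. Near $\bx$, expressing $x_1$ through $x_j$ and $\chi_1,\dots,\chi_{j-1}$ yields
\[
\phi(x)-\phi(\bx)=\theta x_j+\sum_{i<n}\big(|\chi_i(x)|+\theta_i\chi_i(x)\big),\qquad 0<|\theta|\le\tfrac14,\quad |\theta_i|\le\tfrac18 .
\]
If $Q$ is linearized with sign $s$ in coordinate $j$, the model near $\bx$ is $\phi+2|x_j|-2sx_j$. For $s=\sgn\theta$ and for $s=0$, it has a strict, and hence sharp, minimum at $\bx$. So DCA maps all nearby points with $\theta x_j>0$ to $\bx$ and then stops.
\end{proof}

The restriction to first-level kinks in Proposition~\ref{pr:inf}(ii) cannot be dropped.

\begin{example}
On $\R^2$, let $g_0=\|\cdot\|^2$, $h_0=\frac12\|\cdot\|^2$ and
\[
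Q(x)=|x_1|+\big|x_2-|x_1|\big|,\qquad P(x)=Q(x)+2|x_1|-x_2 .
\]
LIKQ holds at $0$. The set $\partial h(0)$ is the triangle with vertices $(0,1)$ and $(\pm2,-1)$. The set $\partial g(0)$ is the trapezoid with vertices $(\pm2,0)$ and $(\pm4,-2)$. It contains $w(0;\pm e_1)=(\pm2,-1)$ in its interior and omits $(0,1)$. By Theorem~\ref{th:converse}, the origin attracts an open set for every regular $\lambda_{-1}<1$. Yet $\phi$ is strongly convex, with minimizer $(0,1)$.
\end{example}

\section{Conclusions}\label{s:con}

At flat kinks, the step that nmBDCA takes beyond the DCA point is a damped reflection. It strengthens criticality to two-sided criticality, which on the problems of Section~\ref{s:app} means local or even global optimality. The same reflection limits the acceleration. The normal error decays like $\lambda_\infty^k$ and enters $\phi$ linearly, while the tangential error decays like $r^k$ and enters quadratically. A relative tolerance therefore forces $\lambda_\infty\le r^2$.

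All our statements assume exact arithmetic and exact subproblems, and they do not bound the number of iterations needed to approach the limit. Two questions remain open. The first is how accurately the subproblems of the inexact method \cite{FMSS} must be solved for the reflection to persist. The second is whether a rule that lets the step size increase again restores two-sided criticality at curved kinks such as the one in Example~\ref{ex:curved}.

\end{document}
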